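\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Alg}{\mathfrak{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\regret}{\mathrm{Regret}}

\title{Limits of Replication-proof Bandit Algorithms\\ beyond Stochastically Ordered Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a multi-armed bandit whose arms are registered by $n$ strategic agents. An algorithm is replication-proof if every agent has a dominant strategy that contains no copies. Shin, Lee and Ok introduced this notion for Bernoulli arms and asked whether their guarantees extend to rewards that are not stochastically ordered. We show that a replication-proof algorithm must evaluate each arm through a single polynomial score, and we derive tight lower bounds from this structure. For rewards in $[0,1]$ with variance at most $\sigma^2$, where $\sigma>0$ is arbitrarily small, the regret over $T$ rounds is $\Omega(\sqrt{nT})$ even on noiseless arms. On the family of all distributions on $[0,1]$, the optimal coefficient of $\ln T$ is that of Bernoulli arms with the same means. An algorithm that rounds every reward to one bit attains both bounds. If rewards are unbounded, however light their tails, the regret is linear. It is also linear if rewards take just three values and the guarantee must cover every risk-averse agent.
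\end{abstract}

\section{Introduction}
A recommender system that runs a multi-armed bandit (MAB) algorithm usually does not create its own arms. They are uploaded by content providers, who earn revenue whenever their content is shown. A standard algorithm explores every registered arm, so a provider can gain by uploading the same content many times. Shin, Lee and Ok~\cite{SLO} formalized this problem. They call an algorithm \emph{replication-proof} if each provider has a dominant strategy without copies, and they proposed Hierarchical UCB (H-UCB) to combine this property with logarithmic regret.

Their analysis treats Bernoulli rewards, for which a larger mean implies stochastic dominance, and it covers every non-decreasing utility of revenue. Ratings, watch times and purchase amounts are not ordered in this way. In \cite[Appendix~A]{SLO} the authors pose the extension to such rewards as an open problem. They suggest that expected utilities can still be compared even if the guarantee for all utility functions is lost.

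The extension is also where one would hope to improve the regret. Bernoulli arms are the noisiest arms on $[0,1]$ with given means, and without incentives much smaller regret is possible on other arms. The difficulty is that an agent who is ahead prefers a steady arm, while an agent who is behind prefers a noisy one. A dominant strategy has to serve in both situations.

Our contributions are the following.
\begin{enumerate}
\item[(a)] We show that H-UCB is not replication-proof for rewards in $[0,1]$, even with risk-neutral agents, and we give a simple algorithm that is.
\item[(b)] We prove a structure theorem for all replication-proof algorithms. On a simplex of mixtures, an agent's utility depends on its arm through one polynomial, which is the same against all opponents.
\item[(c)] We deduce that no replication-proof algorithm can exploit low variance. We obtain the optimal problem-independent rate and the exact problem-dependent constant.
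\item[(d)] We prove that sublinear regret is impossible for unbounded rewards, and for three-valued rewards with general risk attitudes.
\end{enumerate}
Table~\ref{tab} summarizes the bounds. The lower bounds allow randomized algorithms that know the horizon and the reward family. The regret is incurred on instances where each agent owns one arm and registers it once, so none of it comes from a hidden best arm.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Rewards & Regret measured on & No incentives & Replication-proof\\
\midrule
$[0,1]$, variance $\le\sigma^2$ & worst noiseless instance & $O(n\ln T)$ & $\Theta(\sqrt{nT})$\\[2pt]
$[0,1]$ & a fixed instance & $\sum_i\frac{\Delta_i\ln T}{K_{\inf}(\nu_i,\mu^\star)}$ & $\sum_i\frac{\Delta_i\ln T}{\kl(\mu_i,\mu^\star)}$\\[4pt]
$[0,\infty)$, $\E e^{X^2}\le3$ & worst instance & $O(\sqrt{nT\ln T})$ & $\Theta(T)$\\[2pt]
$\{0,\frac12,1\}$ & worst instance & $O(\sqrt{nT})$ & $\Theta(T)$\\
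\bottomrule
\end{tabular}
\caption{Agents are risk-neutral in the first three rows. In the last row, replication-proofness is required for every increasing concave utility.}
\label{tab}
\end{table}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:prelim} treats H-UCB and our baseline algorithm, and Section~\ref{sec:main} states the structure theorem and the lower bounds. Complete proofs are in Appendices~\ref{app:tools} and~\ref{app:proofs}.

\subsection{Related Work}
The closest work after~\cite{SLO} is by Shin, Esmaeili and Hajiaghayi~\cite{SEH}, whose agents know only a prior over their own means. They show that H-UCB fails for such agents, and they give a replication-proof algorithm when the possible means are separated by a known gap. Our agents are fully informed, as in~\cite{SLO}, and our obstacle is the shape of the reward distributions. Hays et al.~\cite{HLFR} study cloning in model leaderboards. Esmaeili, Shin and Slivkins~\cite{ESS} show that maximal effort is not dominant when agents can improve their rewards at a cost, whereas our model has no costs. We know of no earlier lower bound for replication-proof algorithms on unordered reward families.

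Another line of work asks what dominant strategies cost in pay-per-click auctions. Deterministic truthful mechanisms have regret $\Omega(T^{2/3})$~\cite{BSS,DK}, and randomization removes this loss~\cite{BKS}. It does not remove ours. Our structure theorem is similar in spirit to Roberts' theorem~\cite{Rob}, in which a rich domain forces a rigid form on truthful mechanisms. Dughmi et al.~\cite{DHKN} obtain exact incentives from samples by Bernoulli factories, which make an outcome depend on means only. Our bounds show that such a restriction is optimal in the present problem.

Without incentives, the Lai--Robbins bound~\cite{LR} extends to general families through the quantity $K_{\inf}$~\cite{BK}. On $[0,1]$ it is attained together with the minimax rate~\cite{GHMS}. UCB-V~\cite{AMS} adapts to the variance, and a bounded second moment suffices for regret $O(\sqrt{nT\ln T})$~\cite{BCL}. These results give the third column of Table~\ref{tab}.

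Our proofs use two ideas from statistics. An expectation is smooth in the parameter and so cannot reproduce the corner of a maximum, as in Hirano and Porter~\cite{HP}. An exact invariance constrains a procedure through its behavior at much noisier distributions, as in Dantzig~\cite{Dan}. We also use a classical fact about polynomials with parallel gradients~\cite{AP,Sch}.

\section{System model}
\label{sec:model}
We use the model of~\cite{SLO} with a general \emph{reward family} $\D$, which is a set of distributions on $[0,\infty)$ with finite means. We identify an arm with its reward distribution $\nu$ and write $\mu(\nu)$ for its mean. The point mass at $x$ is $\delta_x$. We let $\D_{[0,1]}$ be the family of all distributions on $[0,1]$, and $\D_\sigma$ the subfamily with variance at most $\sigma^2$.

There are $n\ge2$ agents and $T\ge n$ rounds. Agent $i$ owns and knows a finite list $\Or_i=(o_{i,1},\dots,o_{i,l(i)})$ of original arms from $\D$. Its strategy $\St_i$ consists of non-negative integers $c_{i,1},\dots,c_{i,l(i)}$, not all zero, and registers $c_{i,k}$ copies of $o_{i,k}$. The strategy is \emph{replica-free} if every $c_{i,k}\le1$.

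In round $t$ the algorithm $\Alg$ selects a registered arm $A_t$ and observes an independent reward $R_t$ from it. The algorithm is told how many arms each agent registered, but not which originals they come from. An agent's arms are presented in the order of the index $k$, and the algorithm is free to shuffle them. It may be randomized and may depend on $n$, $T$ and $\D$.

\subsection{Strategic Agent}
The revenue of agent $i$ is $v_i=\sum_{t\le T}R_t\one[A_t\in\St_i]$, and its utility is $u_i(\St)=\E[U(v_i)]$. Unless we say otherwise, agents are risk-neutral, that is, $U(v)=v$.

\begin{definition}[Dominant strategy]
Given $\Or=(\Or_1,\dots,\Or_n)$, a strategy $\St_i$ is dominant if $u_i(\St_i,\St_{-i})\ge u_i(\St_i',\St_{-i})$ for all strategies $\St_i'$ of agent $i$ and all strategies $\St_{-i}$ of the others.
\end{definition}

\begin{definition}[Replication-proofness \cite{SLO}]
An algorithm is replication-proof on $\D$ for $U$ if, for every $\Or$ with arms from $\D$, every agent has a replica-free dominant strategy.
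\end{definition}

The dominant strategy may depend on $T$, on $U$ and on all of $\Or$. It may contain several arms, and it need not contain the arm with the largest mean. Our lower bounds use the definition only for lists of at most two arms.

\subsection{Principal's objective}
Let $\mu_i$ be the largest mean in $\Or_i$, and put $\mu^\star=\max_i\mu_i$ and $\Delta_i=\mu^\star-\mu_i$. The principal wants to minimize
\[
\regret=T\mu^\star-\E\sum_{t\le T}R_t
\]
when the agents play replica-free dominant strategies.

In a \emph{simple instance}, each agent owns one arm and registers it once, which is its only replica-free strategy. If agent $i$ has the arm $\nu$ and the others have the arms $z=(z_j)_{j\ne i}$, we write $u_i(\nu;z)$ for its utility and $N_i(\nu;z)$ for its expected number of selections. We write $\kl(x,y)$ for the Kullback--Leibler divergence between $\Ber(x)$ and $\Ber(y)$.

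\section{Preliminary}
\label{sec:prelim}
We first look at two specific algorithms. The first shows how dominance can fail. The second supplies the upper bounds that our main results match.

\subsection{Failure of H-UCB}
H-UCB tries every agent once. In each later round $t$ it selects the agent maximizing $r(i)+\sqrt{2\ln t/m(i)}$, where $m(i)$ counts the selections of agent $i$ and $r(i)$ is their average reward. It then picks one of that agent's arms by running UCB1 on the agent's own history.

\begin{theorem}\label{thm:hucb}
Let $n=2$, let $T\ge3$ be odd, and let $\sigma>0$. Under H-UCB there is an instance from $\D_\sigma$ in which a risk-neutral agent has no dominant strategy. In particular, H-UCB is not replication-proof on $\D_\sigma$.
\end{theorem}

The agent in this instance has a steady arm and a noisy arm with equal means. The steady arm is better against a slightly weaker rival, and the noisy arm is better against a slightly stronger one.

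\subsection{Replication-proofness by rounding}
A blunt remedy is to hide everything about an arm except its mean. Algorithm~\ref{alg} does this with known ingredients: the Bernoulli rounding of Agrawal and Goyal~\cite{AG} and the kl-UCB$^{++}$ index of M\'enard and Garivier~\cite{MG}. Its exploration function is
\[
\gamma(m)=\ln_+\Big(\frac{T}{nm}\Big(1+\ln_+^2\frac{T}{nm}\Big)\Big),\qquad \ln_+x=\max\{\ln x,0\}.
\]

\begin{algorithm}[h]
For each agent, keep one registered arm chosen uniformly at random\;
\For{$t=1,\dots,T$}{
Let $m(i)$ be the number of bits recorded for agent $i$, and $r(i)$ their average\;
Give agent $i$ the index $\max\{y\in[r(i),1]:m(i)\,\kl(r(i),y)\le\gamma(m(i))\}$, or $+\infty$ if $m(i)=0$\;
Play the kept arm of the agent with the largest index, breaking ties by the smallest $i$\;
Draw $W_t$ uniformly from $[0,1]$ and record the bit $\one[W_t\le R_t]$ for that agent\;
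}
\caption{Round-UCB}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Round-UCB is replication-proof on $\D_{[0,1]}$. Under any profile of dominant strategies its regret is at most $38\sqrt{nT}+n$, and if all $\mu_i\in(0,1)$, then
\[
\limsup_{T\to\infty}\frac{\regret}{\ln T}\le\sum_{i:\Delta_i>0}\frac{\Delta_i}{\kl(\mu_i,\mu^\star)}.
\]
On a subfamily that is totally ordered by stochastic dominance, it is replication-proof for every non-decreasing $U$.
\end{theorem}

Round-UCB has three weaknesses. It adds noise to arms that had none, it needs bounded rewards, and it handles general utilities only on ordered families. The next section shows that all three are unavoidable.

\section{Main result}
\label{sec:main}
\subsection{A single score}
For distributions $\xi_0,\dots,\xi_d$ on $[0,\infty)$ with finite means, define the mixtures
\[
\nu_p=\Big(1-\sum_{k=1}^dp_k\Big)\xi_0+\sum_{k=1}^dp_k\xi_k,\qquad p\in\Sigma_d:=\Big\{p\in\R_{\ge0}^d:\sum_kp_k\le1\Big\}.
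\]

\begin{definition}[Mixing]
The family $\D$ mixes $\xi_0,\dots,\xi_d$ if $\{p\in\Sigma_d:\nu_p\in\D\}$ has non-empty interior in $\R^d$.
\end{definition}

The condition holds as soon as $\D$ contains all sufficiently small contaminations of $\xi_0$ by $\xi_1,\dots,\xi_d$. For example, $\D_\sigma$ mixes any finite set of point masses in $[0,1]$ when $\sigma>0$.

\begin{theorem}\label{thm:score}
Let $\Alg$ be replication-proof on a family $\D$ that mixes $\xi_0,\dots,\xi_d$. For each agent $i$ there is a real polynomial $s(p)$ with the following property. For every $z\in\D^{n-1}$ there is a real univariate polynomial $g_z$ such that
\[
u_i(\nu_p;z)=g_z(s(p))\qquad\text{for all }p\in\Sigma_d.
\]
\end{theorem}

We call $s(p)$ the \emph{score} of $\nu_p$. Two arms with the same score earn the same utility against every $z$. The identity holds on the whole simplex, including the mixtures outside $\D$, for which the algorithm promised nothing.

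The idea of the proof is as follows. Suppose two opponents rank two nearby arms in opposite ways. An agent who owns both arms must then find it dominant to register both. The utility of the pair is therefore at least the maximum of the two single-arm utilities, and this maximum has a corner where the arms coincide. At that point the pair is a replication, so its utility cannot exceed the maximum. No smooth function lies above a corner and touches it. Hence the utilities against all opponents have parallel gradients, and polynomials with parallel gradients are functions of one polynomial.

\subsection{Bounded rewards}
\begin{theorem}\label{thm:minimax}
Let $\sigma>0$ and let $\Alg$ be replication-proof on $\D_\sigma$. There is a simple instance whose arms are point masses in $[0,1]$ on which
\[
\regret>\frac{\sqrt{(n-1)T}}{4000}.
\]
\end{theorem}

With Theorem~\ref{thm:upper}, this shows that the optimal worst-case regret on $\D_\sigma$ is $\Theta(\sqrt{nT})$ for every $\sigma>0$, even if $\sigma$ shrinks with $T$. At $\sigma=0$, the algorithm that tries one arm per agent and then commits is replication-proof, and its regret is less than $n$. The optimal regret thus jumps at zero variance.

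The usual change-of-measure argument does not apply directly, since one sample identifies each arm of the hard instance. Theorem~\ref{thm:score} lets us replace each noiseless arm by a noisy arm of the same score, and we change measure between the replacements. The same method gives the exact problem-dependent constant.

\begin{definition}[Uniformly good]
A sequence $(\Alg_T)$ of algorithms, one for each horizon, is uniformly good if its largest regret over simple instances from $\D_{[0,1]}$ is $o(T)$, and its regret on each fixed such instance with means in $(0,1)$ is $o(T^\alpha)$ for every $\alpha>0$.
\end{definition}

\begin{theorem}\label{thm:asymptotic}
Let $(\Alg_T)$ be uniformly good, and let each $\Alg_T$ be replication-proof on $\D_{[0,1]}$. On every simple instance from $\D_{[0,1]}$ with means in $(0,1)$,
\[
\liminf_{T\to\infty}\frac{\regret}{\ln T}\ge\sum_{i:\Delta_i>0}\frac{\Delta_i}{\kl(\mu_i,\mu^\star)}.
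\]
\end{theorem}

Round-UCB is uniformly good and attains this bound. Without incentives, the denominator for an arm $\nu_i$ is instead
\[
K_{\inf}(\nu_i,\mu^\star)=\inf\{\mathrm{KL}(\nu_i,\nu'):\nu'\in\D_{[0,1]},\ \mu(\nu')>\mu^\star\},
\]
see~\cite{BK,GHMS}. The ratio between the two constants is unbounded. For the arms $\delta_{1/2}$ and $\delta_{1/2+\Delta}$ we have $K_{\inf}=-\ln(1-2\Delta)$, so for small $\Delta$ replication-proofness raises the regret from about $\frac12\ln T$ to about $\frac1{2\Delta}\ln T$.

\subsection{Unbounded rewards}
For unbounded rewards one would like to truncate before rounding. The agent, however, is paid the untruncated reward. Against a weak rival it wants the arm with the largest mean, and against a close rival it wants the arm with the largest truncated mean. Every algorithm that learns has a conflict of this kind.

\begin{theorem}\label{thm:unbounded}
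Let $\D$ contain the Bernoulli distributions and mix $\delta_0,\delta_1,\delta_M$ for some $M\ge25T^2$. Every algorithm that is replication-proof on $\D$ has regret greater than $T/10$ on some simple Bernoulli instance.
\end{theorem}

The value $M$ may be arbitrarily rare. For any strictly positive function $\psi$, the hypothesis holds at every horizon for the family of distributions with finite mean and $\Prob[X>x]\le\psi(x)$ for all $x\ge1$. It also holds for the sub-Gaussian family in Table~\ref{tab}.

\subsection{Risk-sensitive agents}
Finally we turn to general utility functions, the setting of \cite[Appendix~B]{SLO}. Call a class $\mathcal U$ of utility functions \emph{open} if its restrictions to $V=\{0,\frac12,1,\dots,T\}$ contain a non-empty open subset of $\R^V$. The increasing concave functions form an open class, since strict monotonicity and strict concavity on $V$ survive small perturbations. So do the increasing convex functions, and the increasing functions within any fixed positive distance of the identity.

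\begin{theorem}\label{thm:risk}
Let $\D$ contain the Bernoulli distributions and mix $\delta_0,\delta_{1/2},\delta_1$. Every algorithm that is replication-proof on $\D$ for each $U$ in an open class has regret greater than $T/10$ on some simple Bernoulli instance.
\end{theorem}

With rewards in $\{0,1\}$, Theorem~\ref{thm:upper} gives regret $O(\sqrt{nT})$ for all non-decreasing utilities at once. Allowing the reward $\frac12$ with an arbitrarily small probability makes the regret linear. This is so although each utility function may have its own dominant strategy.

\section{Conclusion}
Replication-proofness forces an algorithm to reduce each arm to one number. For bounded rewards and risk-neutral agents, the Bernoulli guarantees carry over and cannot be improved, so rounding each reward to a bit is optimal. For unbounded rewards, or for three reward values with general risk attitudes, replication-proofness is incompatible with sublinear regret. The assumption of stochastic order in~\cite{SLO} therefore cannot be dropped from the guarantee for general utilities, whichever algorithm is used.

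\appendix
\section{Open problems and future directions}
\textbf{Weaker incentive requirements.} Our lower bounds use exact dominance, as defined in~\cite{SLO}. The profitable deviations that they produce can be very small, and we make no claim about approximate dominance or Nash equilibrium. Keeping one random arm per agent always removes the gain from copying, but it can leave the best choice of arm dependent on the rivals. The trade-off between regret and the size of this dependence is open.

\medskip\noindent\textbf{Intermediate ranges.} Consider rewards in $[0,M]$ with second moment at most $1$. The optimal regret is $\Theta(\sqrt{nT})$ at $M=1$ and linear for $M\ge25T^2$. We do not know the rate in between.

\medskip\noindent\textbf{Curved families.} Theorem~\ref{thm:score} needs mixtures. It does not cover two-parameter families such as the Gamma distributions, for which utilities are not polynomials.

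\section{Preliminaries to the analysis}
\label{app:tools}
\subsection{Reward tapes}
We give each registered arm a \emph{tape} of $T$ independent rewards, and its $k$-th selection reads the $k$-th entry. A run is determined by the tapes and the random seed of the algorithm. We regard the algorithm as defined on all reward sequences, extending it arbitrarily if needed. Thus $u_i(\nu;z)$ and $N_i(\nu;z)$ make sense for $\nu\notin\D$ as well.

\begin{lemma}\label{lem:tape}
Fix an algorithm, an agent $i$ and the arms $z$ of the others.
\begin{enumerate}
\item[(i)] For a risk-neutral agent, $u_i(\nu;z)=\mu(\nu)N_i(\nu;z)$.
\item[(ii)] $|N_i(\nu;z)-N_i(\nu';z)|\le T^2\,\mathrm{TV}(\nu,\nu')$, where $\mathrm{TV}$ is the total variation distance.
\item[(iii)] Suppose that $U$ is the identity or that all $\xi_k$ have finite support. Then $N_i(\nu_p;z)$ and $u_i(\nu_p;z)$ are polynomials in $p$, and the utility of registering the pair $(\nu_p,\nu_{p'})$ is a polynomial in $(p,p')$.
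\end{enumerate}
\end{lemma}
\begin{proof}
Given the past and $A_t$, the reward $R_t$ has mean $\mu(A_t)$, which gives (i). For (ii), the laws of the two tapes are within total variation distance $T\,\mathrm{TV}(\nu,\nu')$, and the number of selections lies in $[0,T]$.

For (iii), each quantity is the integral of a fixed function against $\nu_p^{\otimes T}$ or $\nu_p^{\otimes T}\otimes\nu_{p'}^{\otimes T}$. Expanding these products gives a polynomial. Its coefficients are finite, because the revenue is at most the sum of the agent's tape entries, and it takes finitely many values when the supports are finite.
\end{proof}

\subsection{Change of measure}
\begin{lemma}\label{lem:change}
Let $\beta_\theta=(1-\theta)\delta_x+\theta\delta_y$ with $x\ne y$. Put $N=N_i(\beta_\theta;z)$ and $N'=N_i(\beta_{\theta'};z)$. Then
\[
\text{(i)}\quad\kl\Big(\frac NT,\frac{N'}T\Big)\le N\,\kl(\theta,\theta'),\qquad\qquad
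\text{(ii)}\quad\frac{|N-N'|}{T}\le N\,|\theta-\theta'|.
\]
\end{lemma}
\begin{proof}
Part (i) is the fundamental inequality of~\cite{GMS}. By the chain rule, the divergence between the laws of the two histories is $N\kl(\theta,\theta')$. Apply data processing to the event that agent $i$ is selected in a uniformly random round.

For (ii), use the same seed and the same tapes for the other agents. Couple each reward of agent $i$ so that it differs between the runs with probability $|\theta-\theta'|$. The first difference occurs in round $t$ with probability at most $\Prob_\theta[A_t\in\St_i]\,|\theta-\theta'|$. So the runs differ with probability at most $N|\theta-\theta'|$.
\end{proof}

\subsection{Polynomials with parallel gradients}
A non-constant $h\in\R[p_1,\dots,p_d]$ is \emph{closed} if it is not of the form $F(h_1)$ with $h_1$ a polynomial and $F$ univariate of degree greater than one. We use three known facts, which hold over any field of characteristic zero \cite[Theorem~1, Lemmas~4 and~5, Corollary~1]{AP}; see also~\cite{Sch}.
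\begin{enumerate}
\item[(A1)] Two non-constant polynomials are algebraically dependent if and only if all $2\times2$ minors of their Jacobian matrix vanish identically.
\item[(A2)] Two algebraically dependent non-constant polynomials both lie in $\R[h]$ for some closed $h$.
\item[(A3)] For non-constant $f$, a closed $h$ with $f\in\R[h]$ exists and is unique up to affine transformations.
\end{enumerate}

\begin{proposition}\label{prop:algebra}
Let $\mathcal F\subset\R[p_1,\dots,p_d]$, and suppose that any two members of $\mathcal F$ have linearly dependent gradients at every point. Then $\mathcal F\subset\R[s]$ for some polynomial $s$.
\end{proposition}
\begin{proof}
We may assume that $\mathcal F$ has a non-constant member $f_0$. Let $s$ be closed with $f_0\in\R[s]$. For any non-constant $f\in\mathcal F$, (A1) and (A2) give a closed $h$ with $f_0,f\in\R[h]$. By (A3), $\R[h]=\R[s]$.
\end{proof}

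\subsection{A consequence of small regret}
The two linear lower bounds use the same test instances. Let $z^0$ give every agent other than agent $1$ the arm $\Ber(0)$, and let $z^1$ give each of them $\Ber(2/3)$. Define
\[
a(x)=N_1(\Ber(x);z^0),\qquad b(x)=N_1(\Ber(x);z^1).
\]

\begin{lemma}\label{lem:ratio}
Suppose that the regret is at most $T/10$ on every simple Bernoulli instance. Then $a\ge0.7T$ on $[\frac13,1]$, $b(1)\ge0.7T$, and
\[
\frac{b(1)}{a(1)}-\frac{b(1/3)}{a(1/3)}>\frac14.
\]
\end{lemma}
\begin{proof}
In each instance involved, the mean of agent $1$ differs from the common mean of the others by at least $1/3$. So at most $0.3T$ rounds are suboptimal in expectation. This gives the first two claims and $b(1/3)\le0.3T$. Since $a(1)\le T$, the difference of the ratios is at least $\frac7{10}-\frac37>\frac14$.
\end{proof}

\section{Proof of Main Results}
\label{app:proofs}
\subsection{Proof of Theorem~\ref{thm:hucb}}
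Write $T=2m+1$ and let $\omega=\min\{\sigma,T^{-2}/4\}$. Agent $1$ owns $\delta_{1/2}$ and the uniform distribution on $\{\frac12-\omega,\frac12+\omega\}$. Agent $2$ owns the point masses at $y_\pm=\frac12\pm\frac{\omega}{2m}$.

Any two empirical means differ by at most $2\omega\le T^{-2}/2$. If the agents have been selected $k$ and $k+1$ times, with $1\le k<T$, their exploration bonuses differ by more than $k^{-1/2}-(k+1)^{-1/2}\ge T^{-3/2}/2$. So the agent with fewer selections is always chosen. After $2m$ rounds each agent has been selected $m$ times, and the last round goes to the larger empirical mean.

Fix a strategy of agent $1$, and let $Y$ be the average of its first $m$ rewards. The law of $Y$ does not depend on agent $2$. Moreover $\E Y=\frac12$ and $Y\in\frac12+\frac\omega m\mathbb Z$. All arms of agent $1$ have mean $\frac12$, so its utility is
\[
\tfrac12\big(m+\Prob[Y\ge\tfrac12]\big)\ \text{ against }\delta_{y_-},\qquad
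\tfrac12\big(m+\Prob[Y>\tfrac12]\big)\ \text{ against }\delta_{y_+}.
\]
A dominant strategy must do as well as $\delta_{1/2}$ alone against $\delta_{y_-}$. Thus $Y\ge\frac12$ almost surely, and hence $Y=\frac12$ almost surely. Against $\delta_{y_+}$ such a strategy earns $m/2$, whereas the noisy arm alone earns more. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
\textbf{Monotonicity.} We use a coupling of the kind in~\cite{BKS}. Fix the sequences of bits of all agents other than $i$. Compare two runs, where the bits of agent $i$ in the first are entrywise at least those in the second. We claim that after every round, agent $i$ has been selected at least as often in the first run.

An index depends only on the agent's own bits, and ties are broken in a fixed order. Hence, in both runs, the selections of agents other than $i$ form a prefix of one fixed sequence. Suppose that the claim holds after round $t$. If the inequality is strict, the claim also holds after round $t+1$. If the counts are equal, the other agents are in the same state in both runs. The index of agent $i$ is at least as large in the first run, because $\kl(r,y)$ is non-increasing in $r\le y$. So if the second run selects $i$, the first does too. This proves the claim.

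\medskip\noindent\textbf{Incentives.} Condition on the arms kept for the other agents. If the arm $\nu$ is kept for agent $i$, its bits are independent with law $\Ber(\mu(\nu))$. By the claim, its expected number of selections is a non-decreasing function of $\mu(\nu)$, and it is at least $1$. By Lemma~\ref{lem:tape}(i), its utility is strictly increasing in $\mu(\nu)$. The utility of a strategy is an average over its registered arms. The dominant strategies are therefore exactly those that register only arms of mean $\mu_i$, and one of them is replica-free.

If $\nu$ stochastically dominates $\nu'$, couple their tapes monotonically and round corresponding entries with the same uniform variable. By the claim, $\nu$ is selected at least as often as $\nu'$, so its revenue is at least as large on every sample path. In an ordered family, registering only the top arm is thus dominant for every non-decreasing $U$.

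\medskip\noindent\textbf{Regret.} Under dominant strategies of risk-neutral agents, the algorithm is kl-UCB$^{++}$ on Bernoulli arms with means $\mu_1,\dots,\mu_n$. For means in $(0,1)$, Theorem~1 of~\cite{MG}, with variance bound $1/4$, bounds its regret by $38\sqrt{nT}+n$. The bound extends to means in $[0,1]$ by continuity. Theorem~2 of~\cite{MG} shows that each suboptimal arm is selected at most $(1+o(1))\ln T/\kl(\mu_i,\mu^\star)$ times in expectation. \qed

\subsection{Proof of Theorem~\ref{thm:score}}
The theorem follows by applying Proposition~\ref{prop:algebra} to the polynomials $f_z$ of the next lemma. We allow general $U$ in the lemma because Theorem~\ref{thm:risk} needs it.

\begin{lemma}\label{lem:parallel}
Let $\Alg$ be replication-proof on $\D$ for $U$, and let $\D$ mix $\xi_0,\dots,\xi_d$. Suppose that $U$ is the identity or that all $\xi_k$ have finite support. Fix an agent $i$ and let $f_z$ be the polynomial with $f_z(p)=u_i(\nu_p;z)$ on $\Sigma_d$. Then $\nabla f_z(p)$ and $\nabla f_{z'}(p)$ are linearly dependent for all $z,z'\in\D^{n-1}$ and all $p\in\R^d$.
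\end{lemma}
\begin{proof}
The $2\times2$ minors of the Jacobian of $(f_z,f_{z'})$ are polynomials. It is therefore enough to treat $p$ in the interior of $\{p\in\Sigma_d:\nu_p\in\D\}$, which is non-empty. Suppose that the gradients are independent at such a point. Choose $h\in\R^d$ with
\[
\nabla f_z(p)\cdot h=1,\qquad\nabla f_{z'}(p)\cdot h=-1.
\]
For small $t\ne0$, of either sign, consider the instance
\[
\Or_i=(\nu_{p+th},\nu_{p-th}),\qquad\Or_j=(z_j,z_j')\quad(j\ne i).
\]
The other agents can register $z$, and they can register $z'$. We have
\[
f_z(p+th)-f_z(p-th)=2t+O(t^2),\qquad f_{z'}(p+th)-f_{z'}(p-th)=-2t+O(t^2).
\]
The signs are opposite, so neither arm alone is a dominant strategy. The only other replica-free strategy registers both arms, and it must be dominant.

Let $\varphi(t)$ be the utility of registering $(\nu_{p+th},\nu_{p-th})$ against $z$. It is a polynomial in $t$ by Lemma~\ref{lem:tape}(iii). Dominance gives, for small $t\ne0$,
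\begin{equation}\label{eq:corner}
\varphi(t)\ge\max\{f_z(p+th),f_z(p-th)\}\ge f_z(p)+|t|-O(t^2).
\end{equation}
On the other hand, $\varphi(0)$ is the utility of registering two copies of $\nu_p$. In the instance with $\Or_i=(\nu_p)$ and $\Or_j=(z_j)$, registering one copy is dominant. Hence $\varphi(0)\le f_z(p)$. Together with~\eqref{eq:corner}, this yields
\[
\varphi(t)+\varphi(-t)-2\varphi(0)\ge2|t|-O(t^2).
\]
The left side is $O(t^2)$ because $\varphi$ is a polynomial. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}
Put $\kappa=\sqrt{(n-1)/T}<1$, and suppose that the regret is at most $R=\kappa T/4000$ on every simple instance of point masses in $[0,1]$. Define
\[
w=\frac{\kappa}{400},\qquad J=\Big\lfloor\frac{20}\kappa\Big\rfloor\ge\frac{19}\kappa,\qquad x_j=0.9+2jw\quad(0\le j<J).
\]
Then $R/w=T/10$ and $x_j+w\le1$.

\medskip\noindent\textbf{Step 1: an agent that is rarely selected.}
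In instance $E_j$, agent $1$ has the arm $\delta_{x_j+w}$ and every other agent has $\delta_{x_j}$. Agents $2,\dots,n$ together receive at most $T/10$ selections in expectation. So some agent $i\ge2$ receives at most $JT/(10(n-1))=J/(10\kappa^2)$ expected selections in total over $E_0,\dots,E_{J-1}$. Fix this agent, and let $z^{(j)}$ be the arms of the others in $E_j$. Call $j$ \emph{light} if
\begin{equation}\label{eq:light}
N_i(\delta_{x_j};z^{(j)})\le\frac1{5\kappa^2}.
\end{equation}
By Markov's inequality, at least $J/2$ indices are light. If $k>j$, the arm $\delta_{x_k}$ beats every arm of $z^{(j)}$ by at least $w$. Hence
\begin{equation}\label{eq:heavy}
N_i(\delta_{x_k};z^{(j)})\ge T-R/w=0.9T.
\end{equation}

\medskip\noindent\textbf{Step 2: noisy arms with the same scores.}
The family $\D_\sigma$ mixes $\delta_{x_0},\dots,\delta_{x_{J-1}}$, so Theorem~\ref{thm:score} gives a score on their simplex. Choose two distinct vertices $\delta_x$ and $\delta_y$ with the smallest and the largest score among the vertices. Let $\beta_\theta=(1-\theta)\delta_x+\theta\delta_y$. By the intermediate value theorem, for each $k$ there is $\theta_k\in[0,1]$ such that $\beta_{\theta_k}$ and $\delta_{x_k}$ have the same score.

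These two arms have the same utility against every $z^{(j)}$. Both have means in $[0.9,1]$, so by Lemma~\ref{lem:tape}(i) their expected numbers of selections agree within a factor $10/9$. For light $j$ and $k>j$, \eqref{eq:light} and~\eqref{eq:heavy} give
\[
N:=N_i(\beta_{\theta_j};z^{(j)})\le\frac2{9\kappa^2}\le\frac{2T}9,\qquad
N':=N_i(\beta_{\theta_k};z^{(j)})\ge0.81T.
\]
In particular,
\begin{equation}\label{eq:far}
(N'-N)/T>1/2.
\end{equation}

\medskip\noindent\textbf{Step 3: two of the noisy arms are too close.}
Let $\ell=\kappa/3$. Partition $[0,\frac12]$ into cells according to the value of $r=\lfloor\sqrt\theta/\ell\rfloor$, and partition $(\frac12,1]$ according to $r=\lfloor\sqrt{1-\theta}/\ell\rfloor$. The number of cells is at most $\sqrt2/\ell+2<7/\kappa<J/2$. So there are light indices $j<k$ with $\theta_j$ and $\theta_k$ in the same cell.

If this cell has $r=0$, then $|\theta_j-\theta_k|\le\ell^2$. Lemma~\ref{lem:change}(ii) gives $|N'-N|/T\le N\ell^2\le2/81$.

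If $r\ge1$, bounding the divergence by the $\chi^2$ distance gives
\[
\kl(\theta_j,\theta_k)\le\frac{(\theta_j-\theta_k)^2}{\theta_k(1-\theta_k)}\le\frac{(2r+1)^2\ell^4}{r^2\ell^2/2}\le18\ell^2=2\kappa^2.
\]
Lemma~\ref{lem:change}(i) and Pinsker's inequality then give $|N'-N|/T\le\sqrt{N\kappa^2}\le\sqrt{2/9}<1/2$.

Both cases contradict~\eqref{eq:far}. \qed

\subsection{Proof of Theorem~\ref{thm:asymptotic}}
Fix a suboptimal agent $i$ with arm $\nu$ of mean $m$, and let $z$ be the arms of the others. Fix $0<\eta<\min\{m,\mu^\star-m\}$. For each $T$, Theorem~\ref{thm:score} gives a score on the simplex of mixtures of $\nu,\delta_0,\delta_1$. One edge of this simplex consists of the Bernoulli distributions.

\medskip\noindent\textbf{Step 1: the score separates means.}
Let $\rho_T=o(T)$ be the worst-case regret of $\Alg_T$ over simple instances. Let $\xi,\xi'$ be mixtures with $\mu(\xi')\ge\mu(\xi)+\eta$. Let $\bar z$ give every other agent the point mass at the midpoint of these two means. Then
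\[
u_i(\xi;\bar z)\le\frac{2\rho_T}{\eta},\qquad u_i(\xi';\bar z)\ge\eta\Big(T-\frac{2\rho_T}\eta\Big).
\]
For all large $T$ the second bound exceeds the first. Mixtures whose means differ by at least $\eta$ then have different scores.

\medskip\noindent\textbf{Step 2: a Bernoulli arm with the same score.}
For such $T$, the arms $\Ber(m-\eta)$, $\nu$ and $\Ber(m+\eta)$ have three distinct scores. Suppose that the middle score belongs to $\Ber(m+\eta)$. Then some mixture on the segment from $\Ber(m-\eta)$ to $\nu$ has this score too. Its mean is at most $m$, which contradicts Step~1. In the same way, the middle score does not belong to $\Ber(m-\eta)$.

The middle score is thus that of $\nu$. So there is $\theta_T\in[m-\eta,m+\eta]$ such that $\Ber(\theta_T)$ has the same score as $\nu$. By Lemma~\ref{lem:tape}(i),
\begin{equation}\label{eq:twin}
m\,N_i(\nu;z)=\theta_T\,N,\qquad\text{where }N:=N_i(\Ber(\theta_T);z).
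\end{equation}

\medskip\noindent\textbf{Step 3: change of measure.}
Fix $m'\in(\mu^\star,1)$ and $\alpha\in(0,1)$, and let $N'=N_i(\Ber(m');z)$. Since $(\Alg_T)$ is uniformly good, $T-N'\le T^\alpha$ for large $T$. Also $N_i(\nu;z)=o(T)$, so $N=o(T)$ by~\eqref{eq:twin}. Now use Lemma~\ref{lem:change}(i) and the inequality $\kl(x,y)\ge(1-x)\ln\frac1{1-y}-\ln2$:
\[
N\,\kl(m-\eta,m')\ge N\,\kl(\theta_T,m')\ge\kl\Big(\frac NT,\frac{N'}T\Big)\ge(1-o(1))(1-\alpha)\ln T.
\]
By~\eqref{eq:twin},
\[
\liminf_{T\to\infty}\frac{N_i(\nu;z)}{\ln T}\ge\frac{m-\eta}{m}\cdot\frac{1-\alpha}{\kl(m-\eta,m')}.
\]
Let $\eta\to0$, $\alpha\to0$ and $m'\to\mu^\star$. Multiplying by $\Delta_i$ and summing over the suboptimal agents completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:unbounded}}
Suppose that the regret is at most $T/10$ on every simple Bernoulli instance, so that Lemma~\ref{lem:ratio} applies. Give agent $1$ the arm with mass $x$ at $1$, mass $q$ at $M$, and the remaining mass at $0$. Let $A(x,q)$ and $B(x,q)$ be its expected numbers of selections against $z^0$ and $z^1$. Then $A(x,0)=a(x)$ and $B(x,0)=b(x)$, and the two utilities are $(x+Mq)A$ and $(x+Mq)B$.

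By Lemma~\ref{lem:parallel}, the Jacobian determinant of these utilities vanishes. At $q=0$ and $x\in(0,1)$, with subscripts denoting partial derivatives, this reads
\[
(a+xa')(Mb+xB_q)=(b+xb')(Ma+xA_q).
\]
Cancelling $Mab$ and dividing by $x$ gives
\[
M(ab'-a'b)=(a+xa')B_q-(b+xb')A_q.
\]
We have $0\le a,b\le T$. By Lemma~\ref{lem:tape}(ii), each of $|a'|,|b'|,|A_q|,|B_q|$ is at most $T^2$. Hence $|ab'-a'b|\le4T^4/M$. On $[\frac13,1)$ we have $a\ge0.7T$, so
\[
\Big|\Big(\frac ba\Big)'\Big|\le\frac{4T^2}{0.49M}<\frac13.
\]
The ratio $b/a$ therefore changes by less than $2/9$ over $[\frac13,1]$. This contradicts Lemma~\ref{lem:ratio}. \qed

\subsection{Proof of Theorem~\ref{thm:risk}}
Suppose again that the regret is at most $T/10$ on every simple Bernoulli instance. Give agent $1$ the arm with mass $p$ at $0$, mass $q$ at $\frac12$, and the remaining mass at $1$. Its revenue $v_1$ lies in $V$. For any function $U:V\to\R$, let $f^U(p,q)$ and $g^U(p,q)$ be the values of $\E[U(v_1)]$ against $z^0$ and $z^1$. They are polynomials in $(p,q)$ and are linear in $U$.

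\medskip\noindent\textbf{Step 1: extension to all utilities.}
Define the bilinear form
\[
\Phi(U,W)=f^U_p\,g^W_q-f^U_q\,g^W_p.
\]
By Lemma~\ref{lem:parallel}, $\Phi(U,U)\equiv0$ for all $U$ in a non-empty open subset of $\R^V$. At each $(p,q)$ this expression is quadratic in $U$, so it vanishes for every $U\in\R^V$, monotone or not. Polarization gives
\begin{equation}\label{eq:polar}
\Phi(U,U)\equiv0,\qquad\Phi(U,W)+\Phi(W,U)\equiv0\qquad\text{for all }U,W\in\R^V.
\end{equation}

\medskip\noindent\textbf{Step 2: the two smallest revenues.}
Let $U_0=\one[v=0]$ and $U_1=\one[v=\frac12]$. Against $z^0$, fix the seed and the tapes of the other agents. Let $\tau$ be the number of selections of agent $1$ when its tape is all zeros. Let $\tau_k$ be the number when its tape is zero except for a $\frac12$ in position $k$.

The revenue is $0$ exactly when the first $\tau$ entries of the actual tape are zero. It is $\frac12$ exactly when, for some $k$ with $k\le\tau_k$, the first $\tau_k$ entries are zero except for a $\frac12$ in position $k$. Such a $k$ is unique. Hence $f^{U_0}=P(p)$ and $f^{U_1}=q\,Q(p)$, where
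\[
P(p)=\E[p^\tau],\qquad Q(p)=\sum_{k=1}^T\E\big[\one[\tau_k\ge k]\,p^{\tau_k-1}\big].
\]
Whether agent $1$ is selected at all does not depend on its tape, and this event has positive probability because $a(1)>0$. So $\Prob[\tau\ge1]=\Prob[\tau_1\ge1]>0$, and both $P'$ and $Q$ are positive on $(0,1)$.

Since $b(1)>0$, the same argument applies against $z^1$. It gives $g^{U_0}=\tilde P(p)$ and $g^{U_1}=q\,\tilde Q(p)$ for polynomials $\tilde P$ and $\tilde Q$.

\medskip\noindent\textbf{Step 3: the utilities are proportional.}
For $p\in(0,1)$ put $\lambda(p)=\tilde P'(p)/P'(p)$. Taking $W=U_0$ in~\eqref{eq:polar} gives $P'g^U_q=\tilde P'f^U_q$. Substituting this into $\Phi(U,U)=0$, we obtain for every $U$
\begin{equation}\label{eq:prop}
g^U_q=\lambda f^U_q,\qquad f^U_q\,\big(g^U_p-\lambda f^U_p\big)=0.
\end{equation}
For $U=U_1$ these identities say that $\tilde Q=\lambda Q$ and $\tilde Q'=\lambda Q'$. Differentiating the first and comparing with the second gives $\lambda'Q=0$. So $\lambda$ is constant, and \eqref{eq:prop} consists of polynomial identities.

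Now take $U(v)=v$. By Lemma~\ref{lem:tape}, $f^U$ is $1-p-q/2$ times a polynomial, which is non-zero because $a(1)>0$. Hence $f^U_q$ is not the zero polynomial. By~\eqref{eq:prop}, both partial derivatives of $g^U-\lambda f^U$ vanish. Both utilities are $0$ at the arm $\delta_0$, so $g^U=\lambda f^U$.

Setting $q=0$ and dividing by the mean, we get $b(x)=\lambda a(x)$ for all $x\in(0,1]$. This contradicts Lemma~\ref{lem:ratio}. \qed

\end{document}
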